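\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prop}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{defin}[lem]{Definition}
\newtheorem{exa}[lem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathfrak E}
\newcommand{\cE}{\mathcal E}
\newcommand{\vol}{\operatorname{vol}}
\def\<{\langle}
\def\>{\rangle}

\title{Escape paths and rapid mixing of the Metropolis algorithm on a polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study, in high dimension, the Metropolis algorithm that samples a convex polytope by moving along a fixed finite set of directions. Diaconis, Lebeau and Michel determined when this chain has a spectral gap. Their condition allows exponentially slow mixing, even on the simplex. We replace it by the number $N$ of unit steps needed to get out of a corner. Suppose there are polynomially many directions, and that vertices, facet normals and directions are integer vectors of polynomial magnitude. Then some step size gives polynomial mixing from every starting point if and only if $N$ and the diameter, measured in steps, are polynomial. The proof gives explicit two-sided bounds on the gap for every polytope. We also characterize the convex bodies on which the chain has a gap.
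\end{abstract}

\section{Introduction}
\subsection{Overview}

Let $\Omega$ be a convex polytope in $\R^d$ and let $e_1,\dots,e_p$ be fixed vectors. From $x\in\Omega$, propose $x+te_j$ with $j$ uniform and $t$ uniform in $[-h,h]$, and accept if this point lies in $\Omega$. Diaconis, Lebeau and Michel \cite{DLM} proved that this chain has a spectral gap $g(h)>0$ exactly when the directions are \emph{weakly incoming}: from every boundary point, one of them leads into a larger face. In that case $g(h)\sim\nu_1h^2$ as $h\to0$, where $\nu_1$ is a Neumann eigenvalue, and convergence is uniform in the starting point. The constants come from compactness. The motivating examples, such as doubly stochastic matrices, have large dimension. Does the weakly incoming condition make the algorithm efficient, and if not, what does?

It does not. Example \ref{slow} gives $2d-2$ weakly incoming directions on the simplex, with entries in $\{0,\pm1,\pm2\}$, whose gap is exponentially small for every $h$. What matters is the length $N$ of the shortest walk with steps $\pm e_j$ that leads from the apex of a tangent cone to unit depth inside it, at the worst vertex. This number is finite exactly when the directions are weakly incoming. Let $D$ be the diameter and $r$ the least nonzero distance from a vertex to a facet hyperplane, both measured in steps. We prove that, for all $h>0$,
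\[
\nu_1h^2\Big(1-\frac{100\,Np^2d^3D}{r^2}\,h\Big)\le g(h)\le\min\Big(\nu_1h^2,\ \frac{12\,d^2p^{4/3}D}{r\,N^{2/3}}\Big).
\]
We also show that the mixing time from the worst starting point is at most $d/g(h)$ times a logarithmic term. For integer data of polynomial magnitude and polynomially many directions, these bounds give a necessary and sufficient condition for rapid mixing. It holds for doubly stochastic matrices with the usual moves, and for base polytopes of connected matroids. Our exponents are large, and we have not tried to optimize them.

Spectral asymptotics in fixed dimension are also known for the ball walk on Lipschitz and cuspidal domains \cite{DLM2,Mi}. Polynomial bounds for fixed directions in general convex bodies concern the Gibbs sampler, which resamples a whole chord. See \cite{LaV,NS} for warm starts, \cite{NRS} for cold starts, and \cite{KV} for the best gap estimate known to us. The Gibbs sampler has a gap on every convex body, so these results do not detect the weakly incoming condition. Like the bounds for hit and run \cite{LV}, they deteriorate as the starting point approaches the boundary. For hit and run this is unavoidable, since only a fraction $2^{1-d}$ of the lines through a vertex of the cube enter it. Bounds for the Gibbs sampler that are uniform in the starting point are known for smooth regions in fixed dimension \cite{RR98} and for special bodies such as the simplex \cite{CL}. The comparison of Metropolis and Gibbs updates in \cite{SZ} adapts the step size to the conditional variance. Here the step size is fixed, and rejections near corners are the main difficulty.

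The rest of this section defines $N$ and relates it to the weakly incoming condition. Section \ref{sgap} estimates the gap, and Section \ref{stv} turns the gap into a total variation bound. Section \ref{slat} treats lattice polytopes. The last section gives a qualitative criterion for arbitrary convex bodies, where the pointwise condition of \cite{DLM} is no longer sufficient.

\subsection{Basic definitions}

Let $\Omega\subset\R^d$, $d\ge2$, be nonempty, bounded, open and convex, with uniform probability $\pi$. Let $\E=\{e_1,\dots,e_p\}$ be nonzero vectors spanning $\R^d$. All functions are real. Put
\[
K_jf(x)=\frac1{2h}\int_{-h}^h(1_\Omega f)(x+te_j)\,dt,\qquad a_j=K_j1,\qquad
M_h=1-\frac1p\sum_{j=1}^p(a_j-K_j).
\]
With $\cE_h(f)=\<(1-M_h)f,f\>$ and $L^2=L^2(\Omega)$, define
\[
g(h)=\inf_{f\in L^2,\,f\perp1}\frac{\cE_h(f)}{\|f\|^2},\qquad
\nu_1=\inf_{f\in H^1,\,f\perp1}\frac1{6p}\sum_{j=1}^p\frac{\|\partial_{e_j}f\|^2}{\|f\|^2}.
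\]
The mixing time $T(h)$ is the least $n$ such that $\|M_h^n(x,\cdot)-\pi\|_{TV}\le\frac14$ for \emph{every} $x\in\Omega$.

We measure lengths in steps, so that all our quantities are affine invariants. For $J\subset\{1,\dots,p\}$ let $V_J=\operatorname{span}(e_j:j\in J)$, and let $|\cdot|_J$ be the norm on $V_J$ with unit ball
\[
B_J=\Big\{\sum_{j\in J}t_je_j:\ \sum_{j\in J}|t_j|\le1\Big\}.
\]
We write $|\cdot|$ and $B$ when $J$ is the full set. Let $\rho(x)$ be the $|\cdot|$-distance from $x\in\Omega$ to $\partial\Omega$; this function is concave. Let $D$ be the least number such that $|x-y|\le D$ for $x,y\in\Omega$, and $|t|\le D$ whenever $x,x+te_j\in\Omega$. For $z\in\Omega$ and $0<\tau<1$, the set $\Omega_\tau=z+(1-\tau)(\Omega-z)$ satisfies
\begin{equation}\label{inner}
\{\rho>\tau D\}\subset\Omega_\tau\subset\{\rho>\tau\rho(z)\},\qquad\pi(\Omega_\tau)\ge1-d\tau.
\end{equation}

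Suppose now that $\Omega=\{s_1>0,\dots,s_m>0\}$ is a polytope, with one affine form $s_i=\ell_i-b_i$ for each facet. Normalize by $\max_j|\ell_i(e_j)|=1$, so that $\rho=\min_is_i$. Let $r$ be the least positive value of an $s_i$ at a vertex. This is the vertex--facet distance of \cite{BS}, and $r\le D$. For polytopes we take $z$ to be the centroid. The classical inequality $s_i(z)\ge\sup_\Omega s_i/(d+1)$ and \eqref{inner} give
\begin{equation}\label{centroid}
\rho(z)\ge\frac r{d+1},\qquad\pi\{\rho\le s\}\le\frac{d(d+1)s}r.
\end{equation}
We also have
\begin{equation}\label{nu}
\frac1{pD^2}\le\nu_1\le\frac{2d^2}{r^2}.
\end{equation}
For the lower bound, use the Euclidean structure in which $\sum e_j\otimes e_j$ is the identity. Its norm is at most $|\cdot|$, and the first nonzero Neumann eigenvalue of a convex set is at least $(3.14/\text{diameter})^2$ \cite{PW,Be}. For the upper bound, test with $s_1$ minus its mean. By convexity the law of $s_1$ under $\pi$ has density at most $d/r$, hence variance at least $r^2/(12d^2)$.

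For $x\in\overline\Omega$ let $I(x)=\{i:s_i(x)=0\}$. The tangent cone at a vertex $v$ is
\[
C_v=\{y:\ell_i(y)\ge0\text{ for all }i\in I(v)\}.
\]
The family $\E$ is \emph{weakly incoming} \cite{DLM} if for each $x\in\partial\Omega$ there is $u\in\pm\E$ such that the numbers $\ell_i(u)$, $i\in I(x)$, are nonnegative and not all zero.

\begin{defin}
An \emph{escape path} at $v$ is a sequence $0=\gamma_0,\gamma_1,\dots,\gamma_n$ in $C_v$, with increments in $\pm\E$, such that $\gamma_n+B\subset C_v$. The \emph{escape number} $N\in[1,\infty]$ is the least number such that every vertex has an escape path with $n\le N$.
\end{defin}

The last condition on the path says that $\ell_i(\gamma_n)\ge1$ for $i\in I(v)$. Escape paths can be constructed by unlocking the directions one at a time. Let $K$ be a convex set containing $0$, and let $R>0$, $0<\theta\le1$. Call a proper subset $J\subset\{1,\dots,p\}$, possibly empty, \emph{$(R,\theta)$-blocked in $K$} if
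\[
y+\theta Re_j\notin K\ \text{ and }\ y-\theta Re_j\notin K\qquad\text{for all }y\in K\cap RB_J,\ j\notin J.
\]
For a cone this does not depend on $R$. The next lemma is a quantitative relative of \cite[Lemma 1.3]{DLM}.

\begin{lem}\label{path}
Suppose no set is $(R,\theta)$-blocked in $K$, and put $\eta=\theta R/4$. There is a path in $pK$ starting from $0$, with at most $4p^2/\theta$ increments, all in $\pm\eta\E$, whose endpoint $w$ satisfies $w+\eta B\subset pK$.
\end{lem}

\begin{proof}
By scaling, let $R=1$. Start from $J=\emptyset$ and add one index at a time. After renumbering the $e_j$ and changing their signs, we obtain points
\[
y_k=\sum_{i<k}c_{ki}e_i\in K,\qquad\sum_i|c_{ki}|\le1,\qquad y_k+4\eta e_k\in K\qquad(1\le k\le p).
\]
Put $z_k=y_k+2\eta e_k$ and $w_k=z_1+\dots+z_k$. By convexity,
\begin{equation}\label{box}
w_k+\sum_{i\le k}t_ie_i\in kK\qquad\text{if all }|t_i|\le2\eta.
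\end{equation}
Consider the polygonal line in $\R^p$ that starts from $0$ and, in its $k$th stage, first adds $(c_{ki})_{i<k}$ and then raises the $k$th coordinate from $0$ to $2\eta$. Round each coordinate down to a multiple of $\eta$, and perform simultaneous jumps one after another. This gives a nearest-neighbour path in $\eta\mathbb Z^p$. Map it to $\R^d$ by $t\mapsto\sum t_ie_i$.

During stage $k$ its points have the form
\[
w_{k-1}+\sum_{i<k}t_ie_i+y,\qquad|t_i|\le\eta,\quad y\in[0,y_k]\cup[y_k,z_k]\subset K.
\]
They lie in $kK\subset pK$ by \eqref{box}. The endpoint is $w=w_p+\sum t_ie_i$ with $|t_i|\le\eta$, so \eqref{box} also gives $w\pm\eta e_j\in pK$ for all $j$. Stage $k$ takes at most $4/\theta+k+1$ steps, and the sum over $k$ is at most $4p^2/\theta$ since $p\ge2$.
\end{proof}

\begin{prop}\label{weak}
The number $N$ is finite if and only if $\E$ is weakly incoming. Suppose this holds and that, for some normalization of the $\ell_i$, the matrix $(\ell_i(e_j))$ is integral with all minors bounded in absolute value by $\Delta$. Then $N\le4p^2d^2\Delta^2$.
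\end{prop}

\begin{proof}
Suppose the condition fails at $x$, and let $v$ be a vertex with $I(v)\supset I(x)$. By induction, a path from $0$ in $C_v$ with increments in $\pm\E$ never leaves $\{\ell_i=0,\ i\in I(x)\}$. Thus $N=\infty$.

Conversely, suppose $\E$ is weakly incoming, and fix $v$ and a proper subset $J$. Let $I_0$ be the set of $i\in I(v)$ for which $\ell_i$ vanishes on $C_v\cap V_J$. Choose $y\in C_v\cap V_J$ with $\ell_i(y)>0$ for $i\in I(v)\setminus I_0$. We claim that some $u=\pm e_j$, $j\notin J$, has $\ell_i(u)\ge0$ for all $i\in I_0$. This is clear if $I_0$ is empty. Otherwise take the vector $u$ given by the weakly incoming condition at $v+\epsilon y$, whose active set is $I_0$ for small $\epsilon>0$. Then $y+\epsilon u\in C_v$ for small $\epsilon$, and the definition of $I_0$ forces $u\notin V_J$. This proves the claim. Hence $J$ is not blocked in $C_v$ when $\theta$ is small. As $pC_v=C_v$, Lemma \ref{path} gives $N<\infty$.

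In the integral case, choose $y=\sum_{j\in J}t_je_j$ to be a basic solution of the feasible system
\[
\ell_i(y)\ge0\quad(i\in I_0),\qquad\ell_i(y)\ge\Delta\quad(i\in I(v)\setminus I_0).
\]
Its nonzero coordinates solve a nonsingular square subsystem of order at most $d$. Cramer's rule gives $|y|_J\le d^2\Delta^2$. Since $y+u\in C_v$, we can take $\theta=(d\Delta)^{-2}$.
\end{proof}

\section{The Spectral Gap of the Metropolis Operator}\label{sgap}

\begin{thm}\label{gap}
Let $\Omega$ be a polytope and $h>0$.
\begin{enumerate}
\item[i)] If $N<\infty$, then
\[
\nu_1h^2\Big(1-\frac h{h_0}\Big)\le g(h)\le\nu_1h^2,\qquad\text{where }h_0=\frac{r^2}{100\,Np^2d^3D}.
\]
\item[ii)] In all cases $g(h)\le12\,d^2p^{4/3}(D/r)\,N^{-2/3}$.
\end{enumerate}
\end{thm}

For Part ii, a large escape number produces a blocked set, and a blocked set produces an affine slice that the chain is slow to leave. For Part i, escape paths show that a function of small energy has little mass near the boundary. Away from the boundary, a convolution compares the two quadratic forms with no loss in the constant. Only Lemma \ref{layer}, among the four lemmas below, requires $\Omega$ to be a polytope.

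Let $x\in\Omega$, let $V$ be a linear subspace, and put $S=\Omega\cap(x+V)$. The chain killed on leaving $S$ is given by the self-adjoint operator
\[
M_h^S=1-\frac1p\sum_{j=1}^pa_j+\frac1p\sum_{e_j\in V}K_j
\]
on $L^2(S)$. If $V=\{0\}$, this is the probability of rejection at $x$. In that case the next lemma is the familiar obstruction of \cite{RT}.

\begin{lem}\label{slice}
One has $g(h)\le\frac12$ and $\|M_h\|_{1^\perp\to1^\perp}=1-g(h)$. If $V\ne\R^d$, then $\|M_h^S\|\le1-g(h)$ for every $x\in\Omega$.
\end{lem}

\begin{proof}
For $e_j\in V$,
\begin{equation}\label{form}
\<(a_j-K_j)\varphi,\varphi\>_{L^2(S)}=\frac1{4h}\int_{-h}^h\int_{S\cap(S-te_j)}|\varphi(y+te_j)-\varphi(y)|^2\,dy\,dt.
\end{equation}
Extend $\varphi$ by zero and enlarge the inner integral to $x+V$. By Plancherel's formula the result is at most $\sup_s(1-\frac{\sin s}s)\|\varphi\|^2\le\frac54\|\varphi\|^2$. Since $a_j\le1$, we get $M_h^S\ge-\frac14$, also when $S=\Omega$.

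Let $V\ne\R^d$, let $W$ be a complement of $V$, and let $\varphi\in C_c(S)$. Take odd functions $\psi_\epsilon$ of norm one in $L^2(W)$, supported in a ball of radius $\epsilon$. For small $\epsilon$, the function $f_\epsilon(y+w)=\varphi(y)\psi_\epsilon(w)$ is supported in $\Omega$ and has mean zero. If $e_j\in V$, then $\<K_jf_\epsilon,f_\epsilon\>=\<K_j\varphi,\varphi\>$. If $e_j\notin V$, only $|t|=O(\epsilon)$ contributes to $\<K_jf_\epsilon,f_\epsilon\>$, which therefore tends to zero. The functions $a_j$ are continuous on $\Omega$. Hence
\[
\<(1-M_h^S)\varphi,\varphi\>=\lim_{\epsilon\to0}\cE_h(f_\epsilon)\ge g(h)\|\varphi\|^2.
\]
In particular
\begin{equation}\label{point}
g(h)\le\frac1p\sum_ja_j(x)\qquad\text{for all }x\in\Omega.
\end{equation}
Let $x$ tend to an extreme point $v$ of $\overline\Omega$. For $t\ne0$, one of the points $v\pm te_j$ is outside $\overline\Omega$, so $\limsup a_j(x)\le\frac12$. Thus $g(h)\le\frac12$, and the norm bounds follow.
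\end{proof}

\begin{lem}\label{block}
Suppose $J$ is $(R,\theta)$-blocked in $\Omega-x$ for some $x\in\Omega$, and $\pi\{\rho\le\theta R\}\le\frac12$. Then
\[
g(h)\le\max\Big(\frac{2(d+1)^2h^2}{R^2},\ \frac{6\theta R}h\Big).
\]
\end{lem}

\begin{proof}
Let $S=\Omega\cap(x+V_J)$ and $U=S\cap(x+RB_J)$. On $S$ define
\[
\varphi(y)=\min\big(1,\,(d+1)(1-|y-x|_J/R)_+\big).
\]
This function vanishes outside $U$. It equals $1$ on the image of $U$ under the homothety with centre $x$ and ratio $d/(d+1)$. Therefore $\|\varphi\|^2\ge\vol(U)/3$, with volume taken in $S$.

For $j\in J$, the right side of \eqref{form} is at most $(d+1)^2h^2\vol(U)/(3R^2)$. For $j\notin J$, we have $a_j\le\theta R/h$ on $U$, and the term $\<K_j\varphi,\varphi\>$, if present, is nonnegative. Thus
\[
\<(1-M_h^S)\varphi,\varphi\>\le\max\Big(\frac{(d+1)^2h^2}{R^2},\ \frac{3\theta R}h\Big)\|\varphi\|^2.
\]
If $V_J\ne\R^d$, apply Lemma \ref{slice}. Otherwise $S=\Omega$ and $U\subset\{\rho\le\theta R\}$. Then $\pi(U)\le\frac12$, so subtracting the mean of $\varphi$ at most halves $\|\varphi\|^2$.
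\end{proof}

\begin{proof}[Proof of Part ii]
The bound is trivial if $N\le4p^2$. Otherwise let $4p^2/N<\theta\le1$ and $R=h\theta^{-1/3}$. By Lemma \ref{path}, some $J$ is $(R,\theta)$-blocked in some $C_v$. The cone $C_v$ is closed and contains $\Omega-v$, and $RB_J$ is compact. It follows that $J$ is $(R,\theta)$-blocked in $\Omega-x$ for all $x\in\Omega$ close enough to $v$.

If $h\theta^{2/3}\le r/(2d(d+1))$, then \eqref{centroid} and Lemma \ref{block} give $g(h)\le2(d+1)^2\theta^{2/3}$. If not, \eqref{point} gives
\[
g(h)\le\frac D{2h}\le d(d+1)\frac Dr\,\theta^{2/3}.
\]
In both cases $g(h)\le\frac92d^2(D/r)\theta^{2/3}$. Let $\theta$ decrease to $4p^2/N$.
\end{proof}

We turn to Part i. For $q=1,2$ introduce the directional moduli
\[
\omega_{j,q}(f;t)=\|f(\cdot+te_j)-f\|_{L^q(\Omega\cap(\Omega-te_j))}.
\]
They are even in $t$, and
\begin{equation}\label{energy}
\cE_h(f)=\frac1{2hp}\sum_{j=1}^p\int_0^h\omega_{j,2}(f;t)^2\,dt.
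\end{equation}
Because $\Omega$ is convex, each modulus $\omega$ is subadditive on $[0,\infty[$. Averaging $\omega(t)\le\omega(t')+\omega(t-t')$ gives $\omega(t)\le\frac2t\int_0^t\omega$. Any $s\ge h$ is an integer multiple of some $t\in[h/2,h]$, so
\begin{equation}\label{mod}
\omega(s)\le\frac{8s}{h^2}\int_0^h\omega(t)\,dt\qquad(s\ge h).
\end{equation}

Chains of translations were used by Dai and Prymak \cite{DP} to prove inequalities for such moduli. In the next lemma we must combine the chains coming from exponentially many vertices, and the estimate must not depend on their number.

\begin{lem}\label{layer}
Let $\Omega$ be a polytope with $N<\infty$, and put $R=r/(4(d+1))$. If $\|f\|=1$, $\cE_h(f)\le2d^2h^2/r^2$ and $h\le s\le R$, then
\[
\int_{\rho\le s}f^2\le\frac{64\,Npd^2s}r.
\]
\end{lem}

\begin{proof}
For $y\in\R^d$ put $u_y=f^2\,1_{\Omega\cap(y+RB)}$. Suppose $y+RB$ contains a point $x_0\in\Omega$. By Carath\'eodory's theorem, $x_0$ is a convex combination of vertices in which some vertex $v$ has weight at least $1/(d+1)$. For $i\notin I(v)$ this gives $s_i(x_0)\ge4R$. Hence
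\begin{equation}\label{far}
s_i\ge2R\quad\text{on }y+RB\qquad(i\notin I(v)).
\end{equation}
Let $P$ be the interior of $v+C_v$, and let $\gamma_0,\dots,\gamma_n$ be an escape path at $v$ with $n\le N$. Then $P+s\gamma_k\subset P$ for all $k$. On $P+s\gamma_n$ we have $s_i>s$ for $i\in I(v)$. With \eqref{far}, this shows that $\rho>s$ wherever $u_y\ne0$ in $P+s\gamma_n$. Therefore
\[
\int_{\rho\le s}u_y\le\int_P\big(u_y(x)-u_y(x+s\gamma_n)\big)\,dx
\le\sum_{k=1}^n\int_P|u_y(x+s\gamma_k)-u_y(x+s\gamma_{k-1})|\,dx.
\]
When the last integrand is nonzero, one of its two arguments lies in $y+RB$. Both lie in $P$, and they are at distance at most $s<2R$. By \eqref{far} both lie in $\Omega$. Each integral is thus bounded by some $\omega_{j,1}(u_y;s)$, and \eqref{mod} yields
\begin{equation}\label{local}
\int_{\rho\le s}u_y\le\frac{8Ns}{h^2}\sum_{j=1}^p\int_0^h\omega_{j,1}(u_y;t)\,dt.
\end{equation}

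The vertex no longer appears in \eqref{local}, which holds for all $y$. Integrate it against $dy/\vol(RB)$. The left side becomes $\int_{\rho\le s}f^2$. The symmetric difference of $x+RB$ and $x'+RB$ has volume at most $2d|x-x'|\vol(RB)/R$. Consequently
\[
\int\omega_{j,1}(u_y;t)\frac{dy}{\vol(RB)}\le\omega_{j,1}(f^2;t)+\frac{2dt}R\le2\,\omega_{j,2}(f;t)+\frac{2dt}R.
\]
By \eqref{energy} and the Cauchy--Schwarz inequality, $\sum_j\int_0^h\omega_{j,2}(f;t)\,dt\le ph\sqrt{2\cE_h(f)}$. Altogether,
\[
\int_{\rho\le s}f^2\le8Nps\Big(\frac{2\sqrt{2\cE_h(f)}}h+\frac dR\Big)\le8Nps\,\frac{4d+4d(d+1)}r\le\frac{64\,Npd^2s}r.\qedhere
\]
\end{proof}

The parabolic kernel in the next proof is borrowed from the comparison of graph and continuum Laplacians in \cite{BIK}. We apply it along each direction in turn.

\begin{lem}\label{smooth}
Suppose $\Omega_\tau\subset\{\rho>ph/2\}$ and $d\tau\le\frac12$. If $f\perp1$, $\|f\|=1$ and $\kappa=\int_{\Omega\setminus\Omega_\tau}f^2$, then
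\[
\frac{\cE_h(f)}{\nu_1h^2}\ge1-2\kappa-2ph\sqrt{6\nu_1}.
\]
\end{lem}

\begin{proof}
Let $\phi(t)=\frac3{2h}(1-4t^2/h^2)_+$, a probability density on $[-h/2,h/2]$. Put $A_jf(x)=\int f(x+te_j)\phi(t)\,dt$ and $F=A_1\cdots A_pf$. On $\Omega_\tau$, this involves only values of $f$ in $\Omega$. The $A_j$ commute, and
\[
\partial_{e_j}A_jf(x)=\frac3{h^3}\int_0^ht\,\big(f(x+\tfrac t2e_j)-f(x-\tfrac t2e_j)\big)\,dt.
\]
The Minkowski and Cauchy--Schwarz inequalities give
\[
\|\partial_{e_j}F\|_{L^2(\Omega_\tau)}^2\le\frac3{h^3}\int_0^h\omega_{j,2}(f;t)^2\,dt.
\]
Thus $F\in H^1(\Omega_\tau)$ and $\frac1{6p}\sum_j\|\partial_{e_j}F\|^2_{L^2(\Omega_\tau)}\le h^{-2}\cE_h(f)$. Moreover,
\[
\|F-f\|_{L^2(\Omega_\tau)}\le\sum_j\int\omega_{j,2}(f;t)\phi(t)\,dt\le p\sqrt{6\,\cE_h(f)}.
\]
By scaling, the first nonzero eigenvalue on $\Omega_\tau$ is at least $\nu_1$. Therefore
\[
\inf_c\|f-c\|^2_{L^2(\Omega_\tau)}\le\frac{\cE_h(f)}{\nu_1h^2}\big(1+ph\sqrt{6\nu_1}\big)^2.
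\]
Since $f$ has mean zero and $\pi(\Omega_\tau)\ge\frac12$, the left side equals
\[
1-\kappa-\frac1{\vol(\Omega_\tau)}\Big(\int_{\Omega\setminus\Omega_\tau}f\Big)^2\ge1-2\kappa.
\]
Conclude using $(1+a)^{-2}\ge1-2a$.
\end{proof}

\begin{proof}[Proof of Part i]
For $f\in H^1(\Omega)$, convexity gives $\omega_{j,2}(f;t)\le t\|\partial_{e_j}f\|$ for $t\ge0$. Inserting this in \eqref{energy} proves $g(h)\le\nu_1h^2$, on any convex set.

For the lower bound we may assume $h<h_0$. It suffices to consider $f\perp1$ with $\|f\|=1$ and $\cE_h(f)\le\nu_1h^2$. Take $\tau=p(d+1)h/(2r)$ and $s=\tau D$. Then $h\le s\le r/(4(d+1))$ and $d\tau\le\frac12$. By \eqref{inner} and \eqref{centroid},
\[
\Omega_\tau\subset\{\rho>ph/2\},\qquad\Omega\setminus\Omega_\tau\subset\{\rho\le s\}.
\]
Lemma \ref{layer} applies because of \eqref{nu}, and gives $\kappa\le48Np^2d^3Dh/r^2=0.48\,h/h_0$. Also $2ph\sqrt{6\nu_1}\le7pdh/r\le0.01\,h/h_0$. Lemma \ref{smooth} finishes the proof.
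\end{proof}

\section{Convergence from Every Starting Point}\label{stv}

A spectral gap controls initial laws with a density in $L^2$. Started from a point, our chain remains singular until its accepted moves span $\R^d$. The role of this event for ergodicity was identified in \cite{RR06}. Lemma \ref{slice} shows that the gap also controls the time needed to reach it.

Let $\Theta$ be the supremum of the absolute values of the coordinates of $x-y$, over $x,y\in\Omega$ and over all bases extracted from $\E$.

\begin{thm}\label{tv}
Let $\Omega$ be any bounded open convex set, $h>0$ and $g=g(h)$. For all $x\in\Omega$ and $n\ge0$,
\begin{equation}\label{sum}
\|M_h^n(x,\cdot)-\pi\|_{TV}\le\sum_{k=0}^{\min(d,n)}\binom nk\Big(\frac\Theta{2h}\Big)^{k/2}(1-g)^{n-k}.
\end{equation}
If $g=0$ then $T(h)=\infty$. Otherwise
\begin{equation}\label{mix}
\frac1{2g}\le T(h)\le1+\frac2g\Big(d\log^+\frac{\sqrt{2\Theta/h}}g+\log4\Big).
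\end{equation}
\end{thm}

\begin{proof}
Classify trajectories of length $n$ by the times $n_1<\dots<n_k$ at which the span of the accepted moves increases, and by the indices $j_1,\dots,j_k$ used at these times. For each $k\le d$ there are at most $\binom nkp^k$ classes.

Fix a class. Put $S_i=\Omega\cap(x+\operatorname{span}(e_{j_1},\dots,e_{j_i}))$, and give $S_i$ the Lebesgue measure of the coordinates in this basis. The set $S_0=\{x\}$ has mass one, and $S_k$ has mass at most $\Theta^k$. Define $Q_i:L^2(S_{i-1})\to L^2(S_i)$ by
\[
Q_i\psi(y+te_{j_i})=\frac1{2hp}\,1_{|t|<h}\,\psi(y),
\]
where $\psi$ is extended by zero to the affine hull of $S_{i-1}$. Then $\|Q_i\|\le p^{-1}(2h)^{-1/2}$. The contribution $\mu$ of the class to $M_h^n(x,\cdot)$ has, on $S_k$, the density
\[
\varphi=(M_h^{S_k})^{n-n_k}Q_k(M_h^{S_{k-1}})^{n_k-n_{k-1}-1}\cdots Q_1(M_h^{S_0})^{n_1-1}1.
\]
For $k=0$ this is to be read as $(M_h^{S_0})^n1$.

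If $k<d$, Lemma \ref{slice} gives $\|\varphi\|_{L^2}\le p^{-k}(2h)^{-k/2}(1-g)^{n-k}$. If $k=d$, then $S_k=\Omega$, and the same bound holds for $\varphi$ minus its mean. In either case, by the Cauchy--Schwarz inequality,
\[
\sup_A|\mu(A)-\mu(\Omega)\pi(A)|\le p^{-k}\Big(\frac\Theta{2h}\Big)^{k/2}(1-g)^{n-k}.
\]
Summing over the classes proves \eqref{sum}.

For $g>0$, write $(\Theta/2h)^{1/2}=\frac g2\cdot\sqrt{2\Theta/h}/g$. The binomial formula bounds the sum by
\[
\max\big(1,\sqrt{2\Theta/h}/g\big)^d(1-g/2)^n,
\]
which gives the upper bound in \eqref{mix}. Finally, let $n=T(h)<\infty$ and let $\Pi$ be the projection on constants. The operator $M_h^n-\Pi$ has norm at most $\frac12$ on $L^\infty$, on $L^1$ by symmetry, and on $L^2$ by interpolation. Hence $1-ng\le(1-g)^n\le\frac12$.
\end{proof}

\section{Lattice Polytopes}\label{slat}

Say that the data have \emph{size $L$} if the vertices of $\Omega$, the vectors $e_j$ and suitable nonzero multiples of the $\ell_i$ have integer coordinates in $[-L,L]$. There is no restriction on the number of facets.

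\begin{thm}\label{lattice}
There is an absolute constant $C$ such that, for data of size $L$,
\[
N+D\le\big(Lp\,T(h)\big)^C\qquad\text{for all }h>0,
\]
and, if $N<\infty$,
\[
T(h_0/2)\le\big(Lp\,(N+D)\big)^C.
\]
Thus, when $L$ and $p$ are polynomial in $d$, some step size gives polynomial mixing from every starting point if and only if $N$ and $D$ are polynomial in $d$.
\end{thm}

\begin{proof}
An integral facet inequality takes integer values at the vertices, and normalizing it divides by at most $dL^2$. So $r\ge1/(dL^2)$. Cramer's rule gives $\Theta\le2(dL)^d$. Recall also that $2\le d\le p$.

Suppose $T=T(h)<\infty$. Every accepted move has $|t|\le2L$, so each ball $x+2LTB$ with $x\in\Omega$ has $\pi$-measure at least $\frac34$. Any two of these balls meet, whence $D\le4LT$. Part ii of Theorem \ref{gap} and \eqref{mix} now give
\[
N^{2/3}\le24\,d^2p^{4/3}\frac Dr\,T\le96\,d^3p^{4/3}L^3T^2.
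\]
This proves the first assertion. For the second, Part i and \eqref{nu} give
\[
g(h_0/2)\ge\frac{h_0^2}{8pD^2},\qquad\frac1{h_0}\le100\,Np^2d^5L^4D.
\]
Insert these bounds in \eqref{mix}.
\end{proof}

In the following examples, polytopes are considered inside their affine hulls.

\begin{exa}[Doubly stochastic matrices]
Take the $n\times n$ doubly stochastic matrices, $n\ge3$, with the $\binom n2^2$ moves $E_{ij}+E_{kl}-E_{il}-E_{kj}$ of \cite{DLM}. The upper left $(n-1)\times(n-1)$ entries are coordinates in which $L=1$. Two permutation matrices differ by at most $n-1$ moves, so $D\le n$. At the identity, adding the moves $E_{ik}+E_{ki}-E_{ii}-E_{kk}$, $i<k$, in any order gives an escape path. By symmetry $N\le\binom n2$. The chain with step $h_0/2$ therefore mixes from every starting matrix in time polynomial in $n$.
\end{exa}

\begin{exa}[Matroid polytopes]
Take the base polytope of a connected matroid on $n\ge3$ elements, with all directions $\epsilon_a-\epsilon_b$, where $(\epsilon_a)$ is the standard basis. Here $d=n-1$, $L=1$ and $D\le n$. Each $\ell_i$ takes the values $0,\pm1$ on $\E$, and each edge vector lies in $\pm\E$ \cite{GGMS}. At a vertex $v$, add $d$ linearly independent edge vectors one after another. Each $\ell_i$ with $i\in I(v)$ is nonnegative on all of them and equals $1$ on at least one. Thus $N\le d$, and mixing at step $h_0/2$ is polynomial in $n$.
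\end{exa}

\begin{exa}[A dichotomy]
Let $\Omega\subset[-L,L]^d$ be defined by a totally unimodular matrix and an integer right side, and use the coordinate directions. Then $D\le2dL$, and Proposition \ref{weak} gives $N=\infty$ or $N\le4d^4$. Either the chain has no gap for any $h$, or at step $h_0/2$ it mixes from every point in time polynomial in $d$ and $L$.
\end{exa}

\begin{exa}[Weakly incoming but slow]\label{slow}
Let $d=n+2\ge4$, and let $\Omega$ be the simplex with vertices $\epsilon_0,\dots,\epsilon_d$. Take the $2d-2$ directions
\begin{gather*}
\epsilon_1-\epsilon_0,\qquad\epsilon_0+\epsilon_{k+1}-2\epsilon_k\quad(1\le k<n),\qquad\epsilon_{n+1}-\epsilon_n,\\
\epsilon_{n+2}-\epsilon_{n+1},\qquad\epsilon_k-\epsilon_0+\epsilon_{n+2}-\epsilon_{n+1}\quad(1\le k\le n).
\end{gather*}
They give $|\epsilon_k-\epsilon_0|\le4$ for all $k$. So $D\le8$, and clearly $r\ge\frac12$.

Suppose no direction enlarges the support $\Sigma$ of some point of $\overline\Omega$. Then $k\in\Sigma$ implies $k+1\in\Sigma$ for $k<d$, and $\Sigma$ contains $n,n+1,n+2$. The opposite of the last direction, with $k=n$, then forces $0\in\Sigma$. Hence $\Sigma$ is the full set, and $\E$ is weakly incoming.

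At the vertex $\epsilon_0$, the directions in the second line cannot be used while $x_{n+1}=x_{n+2}=0$. To leave this subspace, an escape path must first reach $x_n\ge1$. Until it leaves, $\sum_{k=1}^n2^{k-1}x_k$ changes by at most one per step. Therefore $N\ge2^{d-3}$, and Theorem \ref{gap} gives
\[
\sup_{h>0}g(h)=O\big(d^{10/3}\,2^{-2d/3}\big).
\]
\end{exa}

\section{Extension to Convex Bodies}

For a general convex set, the criterion for a gap is the existence of escape paths with a common step length.

\begin{thm}\label{convex}
Let $\Omega$ be any bounded open convex set. The following are equivalent.
\begin{enumerate}
\item[i)] $g(h)>0$ for some $h>0$.
\item[ii)] There are $\sigma>0$ and an integer $n$ such that every $x\in\Omega$ is joined to $\{\rho\ge\sigma\}$ by a path in $\Omega$ with at most $n$ increments, all in $\pm\sigma\E$.
\item[iii)] $h^{-2}g(h)\to\nu_1$ as $h\to0$.
\item[iv)] $T(h)<\infty$ for all $h>0$.
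\end{enumerate}
\end{thm}

\begin{proof}
By \eqref{energy}, $hg(h)$ is nondecreasing, and $\nu_1>0$. Theorem \ref{tv} then shows that iii implies iv and that iv implies i.

Assume i. Choose $R$ with $2(d+1)^2h^2/R^2<g(h)$. Then choose $\theta$ so small that $6\theta R/h<g(h)$ and $\pi\{\rho\le\theta R\}\le\frac12$. By Lemma \ref{block}, no set is $(R,\theta)$-blocked in any $\Omega-x$. Dividing the path of Lemma \ref{path} by $p$ gives ii with $\sigma=\theta R/(4p)$.

Assume ii. Fix $z\in\Omega$, and put $\tau=ph/\rho(z)$ and $s=2\tau D$. Then $s\ge h$. By \eqref{inner}, Lemma \ref{smooth} and the bound $g(h)\le\nu_1h^2$, it suffices to prove that
\[
\int_{\rho<s}f^2\to0\qquad(h\to0),
\]
uniformly over $f$ with $\|f\|=1$ and $\cE_h(f)\le\nu_1h^2$.

There are finitely many paths $\gamma$ from $0$ with at most $n$ increments in $\pm\E$. Fix one, with endpoint $w$. Let $G$ be the set of $x$ with $\rho(x)<s$ for which $x+\sigma\gamma$ is a path as in ii. These sets cover $\{\rho<s\}$. By convexity, if $x\in G$ and $0<t\le\sigma$, the path $x+t\gamma$ stays in $\Omega$ and $\rho(x+tw)\ge t$.

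Fix an integer $k$ and let $h$ be small enough that $ks\le\sigma$. The translates $G+isw$, $1\le i\le k$, are disjoint. Indeed, an overlap would give $x$ and $x+tw$ in $G$ with $s\le t\le\sigma$, whereas $\rho(x+tw)\ge s$. One of the translates therefore carries at most $1/k$ of $\int f^2$. Moving $G$ to it one step at a time, and using \eqref{mod} and \eqref{energy}, we get
\[
\|f\|_{L^2(G)}\le k^{-1/2}+8nks\sqrt{2p\nu_1}.
\]
Let $h\to0$ and then $k\to\infty$.
\end{proof}

For a polytope, the weakly incoming condition says that each boundary point can reach $\Omega$ by finitely many arbitrarily short moves in $\overline\Omega$. This is not sufficient when the boundary is curved.

\begin{exa}
Let
\[
\Omega=\{(x,y,z):0<y<1,\ 0<z<1-x^2/y\},
\]
with $e_1=(1,0,0)$, $e_2=(0,0,1)$ and $e_3=(0,1,-1)$. From the origin, move along $e_2$ and then $e_3$. From the rest of the curve $y=x^2$, $z=0$, move along $\pm e_1$ and then along $e_2$ or $-e_3$. From the arc $y=1$, $z=1-x^2>0$, move along $-e_2$ and then $-e_3$. Every other boundary point needs only one move, along $\pm e_2$ or $\pm e_3$. All these moves can be arbitrarily short.

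However, at $(a,a^2,0)$ with $0<a<1$, the chords of $\overline\Omega$ in the three directions have parameter lengths $2a$, $0$ and $0$. Approaching this point in \eqref{point} gives $g(h)\le a/(3h)$. Hence $g(h)=0$ for every $h$.
\end{exa}

The proof of Theorem \ref{convex} sums over all paths, so it does not give a polynomial bound. For polytopes, Lemma \ref{layer} avoids this sum because one path serves a whole ball of radius of order $r/d$. We do not know whether, for all convex bodies, $\sup_hg(h)$ is bounded below by an inverse polynomial in $n$, $p$ and $D/\sigma$.

\end{document}
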